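# The spectral radius of Watts–Strogatz graphs with an application to correlation between graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spearman's correlation between spectral radii has been proposed as an estimate of the correlation between the parameters of two samples of random graphs. This presupposes that the spectral radius orders graphs as their parameters do. We determine exactly when that is true for Watts–Strogatz graphs with $n$ vertices, fixed mean degree at least four, and rewiring probabilities of order $p$. The order is asymptotically correct if and only if $p=n^{-o(1)}$. When $n^{-1/j}\ll p\ll n^{-1/(j+1)}$, the spectral radius converges to an explicit constant that depends on $p$ only through the integer $j$, and we find the limit law of its exponentially small excess over this constant. In this range the ranks remain random and follow a Plackett–Luce law with weights $p^{j+1}$. As an application, we compute the limit of the estimated correlation and show that it can have the wrong sign.

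## 1 Introduction

Studies of brain networks often need to measure dependence between two samples of graphs. Fujita, Takahashi, Balardin and Sato [7] define it as the dependence between the parameters that generated the graphs, and estimate it by Spearman's correlation between the spectral radii. They prove consistency for Erdős–Rényi graphs. For the small-world model of Watts and Strogatz [17], they note that no expression for the spectral radius is available, and they rely on simulations. This case is the most surprising one, because rewiring does not change the number of edges. When does the spectral radius reveal which of two graphs was rewired more?

Rigorous work on the model describes its local limit [1], the first spectral moments [14], and a semicircle law for growing degree [12]. These results do not locate the largest eigenvalue. Localized states of small-world Laplacians were studied by a nonrigorous single-defect approximation [13], and localized eigenvectors created by widely spaced modifications of a lattice were analyzed in [10]. Much more is known for other models. In very sparse Erdős–Rényi graphs the spectral radius is asymptotic to the square root of the maximum degree [9], and the spectral edge has Poisson statistics [2, 8]. The upper edge of a percolated ring lattice of growing degree was recently described in [4].

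Here we answer the question for every sequence of rewiring probabilities. Let the mean degree be $2K\ge4$. If $n^{-1/j}\ll p\ll n^{-1/(j+1)}$, the spectral radius converges to the root $\Lambda_j>2K$ of

$$\frac1\pi\int_0^\pi\frac{\sqrt{j+1}-\cos Kt}{\Lambda_j-2\sum_{s=1}^K\cos st}\,dt=1. \tag{1}$$

This value is produced by $j$ rewired edges that land on one vertex. All graphs in this range contain many such configurations. The comparison between two graphs is therefore decided by how close one additional rewired edge comes to one of them. This gives a limit law (Proposition 1), under which a graph with parameter $p$ has a larger spectral radius than one with parameter $2p$ with probability tending to $1/(1+2^{j+1})$. Such errors disappear exactly when $p=n^{-o(1)}$ (Proposition 2). We then apply these results to the estimator of [7] (Proposition 3).

## 2 Description of the method

### 2.1 Graph

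Fix $K\ge2$. Start from the ring $\mathbb Z_n$ with edges $\{u,u+s\}$, $1\le s\le K$. Independently with probability $p$, replace each edge $\{u,u+s\}$ by $\{u,w\}$, with $w$ uniform in $\mathbb Z_n$. The new edge is a *shortcut* with *source* $u$, *span* $s$ and *target* $w$. Its source and target are its *ends*. Discard loops and repeated edges, and call the resulting law $\mathrm{WS}(n,p)$. Section 5 shows that redrawing such edges gives the same results.

We write $\lambda(G)$ for the norm of the adjacency operator $A_G$. "Distance" always refers to positions before rewiring. "Whp" means with probability tending to one. Constants $c,C>0$ may depend on fixed parameters and may change from line to line.

### 2.2 Clusters

The *line* $L$ is the graph on $\mathbb Z$ with edges $\{u,u+s\}$, $1\le s\le K$. For $\lambda>2K$, its resolvent $\Gamma=(\lambda-A_L)^{-1}$ has entries $\Gamma(x,y)=g_{|x-y|}$, where

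$$g_x=\frac1\pi\int_0^\pi\frac{\cos xt}{\lambda-2\sum_{s=1}^K\cos st}\,dt .$$

Write $g=g_0$, $\nu=\lambda+1$ and $B=A_L+I$, so that $\Gamma=\sum_{i\ge0}\nu^{-i-1}B^i$. Convolution preserves symmetric unimodality, so $B^i(0,x)$ is nonincreasing in $|x|$. Also $B^2(0,s)=2K+1-s$ for $0\le s\le K$. Hence

$$g>g_1>\dots>g_K>0,\qquad g\ge\nu^{-1},\qquad g-g_s\ge\nu^{-1}+\nu^{-3}\quad(1\le s\le K). \tag{2}$$

Fix $j\ge1$ and put $\mu=\sqrt{j+1}$. The function $\mu g-g_K$ is a power series in $1/\nu$ with nonnegative coefficients. It decreases from $\infty$ to $0$ on $(2K,\infty)$. Thus (1), which reads $\mu g-g_K=1$, has a unique root, and $\Lambda_0:=2K<\Lambda_1<\Lambda_2<\cdots$. Define $\kappa=\kappa_j>0$ and $z$ by

$$\Lambda_j=2\sum_{s=1}^K\cosh(\kappa s),\qquad z=e^{-\kappa}.$$

A *cluster of order $j$* is obtained from $j+1$ disjoint lines by rewiring $j$ edges, in such a way that the shortcuts form a tree on the set of lines. A *star* is a set of $j$ shortcuts of span $K$ with a common target. We use the same word for the corresponding cluster.

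A cluster $H$ is a finite-rank perturbation of disjoint lines. So if $\lambda(H)>2K$, it is an isolated eigenvalue with a nonnegative eigenvector. If $H$ is connected, this eigenvalue is simple and the eigenvector is positive.

**Lemma 1.** *Every cluster $H$ of order $j$ satisfies $\lambda(H)\le\Lambda_j$, with equality exactly for the star.*

*Proof.* Take $\lambda=\Lambda_j$. Let $x\in\ell^2(H)$ be nonnegative. For each line $U$, let $x_U$ be the restriction of $x$ and put $Q_U=\langle x_U,(\lambda-A_L)x_U\rangle$. For a shortcut with source $u$, span $s$ and target $w$, put $v=u+s$ and $(a,b,c)=(x(u),x(v),x(w))$. Then

$$\langle x,(\lambda-A_H)x\rangle=\sum_UQ_U-\sum_{\text{shortcuts}}2a(c-b). \tag{3}$$

Let $S$ and $T$ be the lines containing $u$ and $w$, and let $h=g_s$. Minimizing a positive quadratic form with prescribed coordinates gives

$$Q_T\ge\frac{c^2}{g},\qquad Q_S\ge\frac{ga^2-2hab+gb^2}{g^2-h^2}.$$

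Equality requires, respectively, that $x_T$ be a multiple of $\Gamma\delta_w$ and that $x_S$ be a combination of $\Gamma\delta_u$ and $\Gamma\delta_v$. Completing the square,

$$g(g^2-h^2)(Q_S+2ab-jga^2)\ge\big(gb-(h+h^2-g^2)a\big)^2+(g^2-h^2)\big((1+h)^2-\mu^2g^2\big)a^2 .$$

The right side is nonnegative because $1+h\ge1+g_K=\mu g$. Thus $Q_S\ge jga^2-2ab$. Since $ab\ge0$, also $Q_S/j\ge ga^2-2ab$. Moreover, $Q_T/j\ge2ac-jga^2$ and $Q_T\ge2ac-ga^2$. Adding, we obtain

$$2a(c-b)\le Q_S+Q_T/j\qquad\text{and}\qquad 2a(c-b)\le Q_S/j+Q_T. \tag{4}$$

Root the tree of lines at a line with largest $Q_U$. By (4), each shortcut contributes at most $Q_{\rm child}+Q_{\rm parent}/j\le Q_{\rm child}+Q_{\rm root}/j$. There are $j$ shortcuts, so (3) is nonnegative and $\lambda(H)\le\Lambda_j$.

Suppose that equality holds, and let $x$ be a nonnegative eigenvector. All the inequalities used are then equalities, and $Q_{\rm parent}=Q_{\rm root}>0$ for every shortcut. If $a=0$, the equality conditions give $x_S=x_T=0$, a contradiction. Hence $a>0$, $s=K$, and

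$$(\lambda-A_L)x_S=a(\mu\delta_u-\delta_v),\qquad(\lambda-A_L)x_T\in(0,\infty)\,\delta_w .$$

These identities show that a line containing a source contains no other end, and that targets on the same line coincide. Therefore $H$ is the star.

Conversely, on the star define $\psi$ by

$$\psi=j\Gamma\delta_w\ \text{ on the target line},\qquad \psi=\Gamma(\mu\delta_u-\delta_v)\ \text{ on each source line}. \tag{5}$$

Then $a=1$, $b=\mu g_K-g$ and $c-b=\mu$, which gives $A_H\psi=\Lambda_j\psi$. ∎

The star is connected because $K\ge2$. So $\psi$ is positive, and in particular $g_K>g/\mu$ at $\lambda=\Lambda_j$.

### 2.3 Interaction between a star and a shortcut

Rewiring removes an edge as well as adding one, so a shortcut near a star need not raise the spectral radius. The next lemma will determine the sign of its effect.

**Lemma 2.** *Let $\lambda=\Lambda_j$, $\mu_s=(1+g_s)/g$ and $y\in\{z^s,z^{-s}\}$. Then $z^{-K}<\mu$. If $j\ge2$, then $y+2/y<2\mu_s$ for all $s\le K$. If $j=1$, then $y+2/y>2\mu_s$ for all $s<K$.*

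*Proof.* Applying $\lambda-A_L$ to the function $z^{|x|}$ gives $f(x)=\sum_{i=1}^{K-|x|}2\sinh(\kappa i)$, with empty sums equal to zero. Hence

$$\sum_xg_{|x|}f(x)=1. \tag{6}$$

Let $j\ge2$, $Y=z^{-K}$ and $\omega=Y^{1/2}-Y^{-1/2}$. Since $K-1\ge K/2$, we have $f(0)\ge Y-1/Y+\omega$ and $f(\pm1)\ge\omega$. By (6) and $g_1\ge g_K>g/\mu$,

$$\mu=\frac{1+g_K}{g}>Y-\frac1Y+\omega+\frac{1+2\omega}{\mu}.$$

Suppose that $Y+1/(2Y)\ge\mu$. As $\mu\ge\sqrt3$, this gives $Y>4/3$, $\omega>1/4>1/(3Y)$ and $\mu<41Y/32$. The display then yields

$$\mu>Y+\Big(-1+\frac13+\frac{48}{41}\Big)\frac1Y>Y+\frac1{2Y},$$

a contradiction. So $Y+1/(2Y)<\mu$. For $y\in[1/Y,Y]$, convexity gives $y+2/y\le2Y+1/Y<2\mu\le2\mu_s$.

Now let $j=1$ and $e_s=g-g_s$. From $\lambda g-2\sum_sg_s=1$ and (2),

$$2\sum_{s=1}^Ke_s=1-(\lambda-2K)g\le\frac{2K+1}\nu .$$

Using (2) again and $\nu>5$, we get

$$e_K\le\frac3{2\nu}-\frac1{\nu^3}<0.3,\qquad e_K-e_s\le\frac1{2\nu}-\frac2{\nu^3}<0.084 .$$

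Equation (1) says $(\sqrt2-1)g+e_K=1$, so $g>1.68$ and $g_K>1.38$. Consequently $2\mu_s=2\sqrt2+2(e_K-e_s)/g<2.93$.

On the other hand, $\sum_xf(x)\ge\kappa K(K+1)(2K+1)/3\ge10\kappa(K-1)$. By (6), $\kappa(K-1)<1/13.8$, so $z^{-(K-1)}<1.08$. Hence $z^{-K}<1.08^2<\sqrt2$, and for $s<K$ we have $y+2/y>1.08+2/1.08>2.93$. ∎

A *pair* is a cluster of order $j+1$ formed by a star and one more shortcut, of span $s$. The *near end* of this shortcut lies on a line of the star, at some distance $d$ from the star's end on that line. Define

$$\text{cost}=\begin{cases}d&\text{if }j=1\text{ and }s=K,\\ \infty&\text{if }j\ge2\text{ and the near end is a source},\\ 2d&\text{otherwise.}\end{cases}$$

**Lemma 3.** *Let $H$ be a pair with $d$ sufficiently large. If its cost is infinite, then $\lambda(H)\le\Lambda_j$. Otherwise, $cz^{\rm cost}\le\lambda(H)-\Lambda_j\le Cz^{\rm cost}$.*

*Proof.* We use the Birman–Schwinger reduction for two distant potential wells (see [6] for the continuous setting). Apart from $d$, there are finitely many types of pair, so fix one. Write $A_H=A_0+V_1+V_2$, where $A_0$ describes the disjoint lines, $V_1$ rewires the star and $V_2$ rewires the extra edge. Let $\Gamma_{il}$ be the block of $(\lambda-A_0)^{-1}$ between the finite supports of $V_i$ and $V_l$.

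For $\lambda=\Lambda_j+\varepsilon$ with $0<\varepsilon\le C$, Lemma 1 allows us to define

$$T_i=(I-V_i\Gamma_{ii})^{-1}V_i=V_i+V_i(\lambda-A_0-V_i)^{-1}V_i .$$

These matrices do not depend on $d$. By a Schur complement, $\lambda$ is an eigenvalue of $H$ exactly when

$$\Phi(\varepsilon):=\det(I-T_1\Gamma_{12}T_2\Gamma_{21})=0 .$$

We first estimate $\Gamma_{12}$. By the triangle inequality, $z$ is the only root of $\sum_s(\zeta^s+\zeta^{-s})=\Lambda_j$ in $z\le|\zeta|\le1$, and it is simple. The residue theorem gives $g_x=\gamma(\lambda)z(\lambda)^x+O(z_0^x)$ uniformly for $\lambda$ near $\Lambda_j$. Here $z_0<z$, the functions $\gamma>0$ and $z(\cdot)$ are smooth, and $z(\Lambda_j)=z$. As $g_x$ decreases in $\lambda$, we have $\|\Gamma_{12}\|\le Cz^d$ for all $\varepsilon>0$. Uniformly for $\varepsilon=O(z^d)$,

$$\Gamma_{12}=\gamma(\Lambda_j)z^d\big(\eta_1\eta_2^{\top}+o(1)\big).$$

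The vector $\eta_i$ is supported on the shared line. It equals $\delta_w$ if the corresponding end is a target, and $\delta_u+y\delta_v$ if it is a source, where $y=z^{\pm\text{span}}$.

Next, $T_1=f_1f_1^\top/\varepsilon+O(1)$, where $f_1=V_1\psi/\|\psi\|=(\Lambda_j-A_0)\psi/\|\psi\|$. By (5), $f_1^\top\eta_1$ is a positive multiple of $j$ or of $\mu-z^{\pm K}$. It is nonzero by Lemma 2.

If $j=1$ and $s=K$, the same description applies to $T_2$. In that case put $q=2$ and $\sigma_2=(f_2^\top\eta_2)^2>0$.

Otherwise put $q=1$. Now $\mu_s^2>2$, and $T_2$ extends continuously to $\varepsilon=0$. Write $V_2=P\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)P^\top$, where $P$ has columns $\delta_u$ and $\delta_w-\delta_v$. At $\varepsilon=0$,

$$T_2=P\begin{pmatrix}-g&1+g_s\\1+g_s&-2g\end{pmatrix}^{-1}P^\top=\frac1{g(\mu_s^2-2)}\,P\begin{pmatrix}2&\mu_s\\\mu_s&1\end{pmatrix}P^\top .$$

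Thus $\sigma_2:=\eta_2^\top T_2\eta_2$ is positive if the near end is a target, and has the sign of $y+2/y-2\mu_s$ if it is a source. By Lemma 2, the number $\sigma=\gamma(\Lambda_j)^2(f_1^\top\eta_1)^2\sigma_2$ is negative when the cost is infinite and positive otherwise.

At a zero of $\Phi$ we have $\|T_1\|\|T_2\|\|\Gamma_{12}\|^2\ge1$, and therefore $\varepsilon\le Cz^{2d/q}$. For each fixed $x>0$, $\Phi(xz^{2d/q})\to1-\sigma x^{-q}$ as $d\to\infty$. If $\sigma>0$, this limit changes sign, so $\Phi$ has a zero of order $z^{2d/q}=z^{\rm cost}$.

If $\sigma<0$, then $q=1$, and $T_1\Gamma_{12}T_2\Gamma_{21}$ is a rank-one matrix plus $O(z^{2d})$. Uniformly for $0<\varepsilon\le Cz^{2d}$,

$$\Phi(\varepsilon)=(1+o(1))\big(1-(\sigma+o(1))z^{2d}/\varepsilon\big)>0 .$$

Hence there is no eigenvalue above $\Lambda_j$. ∎

### 2.4 From graphs to clusters

Let $F$ be a set of shortcuts on the ring or in a cluster, and let $r\ge4K$ be an integer. Link two ends if their distance is at most $r$; ends on different lines are never linked. The resulting classes of ends are the *$r$-sites*. The shortcuts form a multigraph on the sites, and the edge sets of its components are the *$r$-groups*. We call $F$ *$r$-connected* if there is one group, and *acyclic* if the multigraph is a forest.

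An acyclic $r$-connected set $F$ defines a cluster $H_F$: place each site, with its spacings, on a line of its own. Put

$$\lambda_F=\lambda(H_F),\qquad t=\lfloor r/(2K)\rfloor-1,\qquad\mathcal E_r(x)=2x(2K/x)^{2t}.$$

The function $\mathcal E_r$ is decreasing.

**Lemma 4.** *Let $G$ be a rewired ring or a cluster, with at least one shortcut and with all $r$-groups acyclic. If the larger of $\lambda(G)$ and $\max_F\lambda_F$, over the $r$-groups $F$, is $\lambda>2K$, then the two numbers differ by at most $\mathcal E_r(\lambda)$.*

*Proof.* The vertices within distance $Kt$ of an end induce the same graph $N$ in $G$ as in the disjoint union of the $H_F$. It is enough to show that $\lambda(N)\ge\lambda-\mathcal E_r(\lambda)$.

Let $x\ge0$ be a unit eigenvector for $\lambda$ in whichever graph attains it. Let $x_i$ be its restriction to the vertices at distance more than $Ki$ from all ends. For $i\ge1$, these vertices have only their lattice neighbours, which are at distance more than $K(i-1)$ from all ends. Thus $\lambda\|x_i\|\le2K\|x_{i-1}\|$, and

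$$\|x_i\|\le(2K/\lambda)^i. \tag{7}$$

Finally, $\|x-x_t\|\le1$ and $\langle x-x_t,A(x-x_t)\rangle\ge\lambda-2\lambda\|x_t\|^2$. ∎

**Lemma 5.** *For each $j\ge1$ there are $r_0$ and $\beta<\Lambda_j$ with the following property. If all $r_0$-groups of a rewired ring or cluster $G$ are acyclic, have at most $j$ shortcuts, and are not stars of order $j$, then $\lambda(G)\le\beta$.*

*Proof.* By Lemmas 1 and 4, for a large fixed $r$, every cluster of order $j$ that is not $r$-connected has spectral radius at most $(\Lambda_{j-1}+\Lambda_j)/2$. Up to translations of the lines, only finitely many clusters of order $j$ remain. By Lemma 1, some $\beta_1\in(2K,\Lambda_j)$ therefore bounds all clusters of order at most $j$ other than the star of order $j$. Choose $\beta\in(\beta_1,\Lambda_j)$ and $r_0$ with $\mathcal E_{r_0}(\beta)<\beta-\beta_1$, and apply Lemma 4. ∎

**Lemma 6.** *If $rp\to0$, then whp all $r$-groups of $\mathrm{WS}(n,p)$ are acyclic. The probability that some $r$-group has at least $m$ shortcuts is at most $Cnp(Crp)^{m-1}+o(1)$.*

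*Proof.* By Markov's inequality, whp there are at most $n/(4r+4)$ shortcuts, so we consider only such $m$. A set of $m$ shortcuts with $q$ sites can be specified by labelling its shortcuts and listing their ends site by site, clockwise. The first end of a site has $n$ possible positions, and each later end has at most $r+1$. The expected number of such sets in the graph is thus at most

$$\frac{(2m)!}{m!\,q!}\binom{2m-1}{q-1}n^q(r+1)^{2m-q}\Big(\frac{Kp}n\Big)^m .$$

A connected set with a cycle has $q\le m$. The bound is then at most $(Crp)^m(m(r+1)/n)^{m-q}$, whose sum over $q\le m$ and $m\ge1$ tends to zero. A connected acyclic set has $q=m+1$, which gives $Cnp(Crp)^{m-1}$. Every group with at least $m$ shortcuts contains an $r$-connected subset of exactly $m$ shortcuts, which is acyclic if the group is. ∎

## 3 Asymptotic studies

### 3.1 Limit law of the spectral radius

Set $c_1=4K$ and $c_j=K(j+1)/j!$ for $j\ge2$.

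**Proposition 1.** *Let $G\sim\mathrm{WS}(n,p)$, where $np^j\to\infty$ and $np^{j+1}\to0$ for a fixed $j\ge1$. Then $\lambda(G)>\Lambda_j$ whp, and*

$$\frac{c_j}{\kappa_j}\,np^{j+1}\log\frac1{\lambda(G)-\Lambda_j}$$

*converges in distribution to an exponential variable of mean one. In particular, $\lambda(G)\to\Lambda_j$ in probability.*

*Proof.* Put $\ell=1/(np^{j+1})$, so that $\ell\to\infty$ and $p\ell\to0$. Choose an integer $R$ with $R/\ell\to\infty$ and $pR^2/\ell\to0$. Then $Rp\to0$ and $R=o(n)$.

The expected number of stars is $n\binom nj(p/n)^j\sim np^j/j!$. Adding linked shortcuts one at a time shows that, for fixed $i$, the expected number of $R$-connected sets of $j+i$ shortcuts containing a star is

$$O\big(np^j(pR)^i\big),\quad\text{which tends to zero for }i\ge2. \tag{8}$$

By Lemma 6, whp all $R$-groups are acyclic and all $r_0$-groups have at most $j$ shortcuts. On this event, Lemma 5 gives $\lambda_F\le\beta$ for every $R$-group $F$ containing no star. By (8), whp every other $R$-group is a star or a pair, and every pair with $d\le R$ is an $R$-group. The expected number of pairs with $d\le\sqrt\ell$ is $O(\ell^{-1/2})$, so whp Lemma 3 applies to all pairs present.

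Fix $x>0$, and let $N_x$ count the pairs with $d>\sqrt\ell$ and cost at most $x\ell$. For $j\ge2$, the extra target must be within $x\ell/2$ of one of the $j+1$ positions occupied by the ends of the star. Hence

$$\mathbb EN_x\sim\frac{np^j}{j!}\cdot(j+1)x\ell\cdot Kp=c_jx .$$

For $j=1$, there are four ways to choose one end from each of two shortcuts. According to whether both shortcuts or only one has span $K$,

$$\mathbb EN_x\sim\frac{(np)^2}2\cdot4\cdot\frac{2x\ell}n+(K-1)(np)^2\cdot4\cdot\frac{x\ell}n=c_1x .$$

Consider the $m$th factorial moment of $N_x$. Tuples of pairs that rewire disjoint sets of lattice edges contribute $(c_jx)^m+o(1)$, since only $O(1)$ of the $n$ rotations of a pair conflict with a given pair. Any other tuple that can occur contains two pairs sharing a shortcut. Split it into components according to shared shortcuts. By (8), each component with more than one pair contributes a factor $o(1)$, and each other component contributes $O(1)$. Thus $N_x$ converges to a Poisson variable of mean $c_jx$.

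The smallest cost $Z$ of a pair therefore satisfies $\mathbb P(Z>x\ell)\to e^{-c_jx}$. Lemmas 3 and 4 give, whp,

$$cz^Z-\mathcal E_R(\Lambda_j)\le\lambda(G)-\Lambda_j\le Cz^Z+\mathcal E_R(\Lambda_j).$$

The error is exponentially small in $R$, and $Z/R\to0$ in probability. So $-\log(\lambda(G)-\Lambda_j)=\kappa_jZ+O(1)$ whp. ∎

Under the same assumptions, take independent graphs $G_i\sim\mathrm{WS}(n,\theta_ip)$ with fixed $\theta_i>0$. Proposition 1 reduces the comparison of their spectral radii to that of independent exponential variables with rates $\theta_i^{j+1}$. Ties have vanishing probability, and

$$\mathbb P\big(\lambda(G_1)>\dots>\lambda(G_k)\big)\longrightarrow\prod_{i=1}^k\frac{\theta_i^{j+1}}{\theta_i^{j+1}+\dots+\theta_k^{j+1}} . \tag{9}$$

This is the Plackett–Luce law [11, 15].

### 3.2 Identification of the larger rewiring probability

**Proposition 2.** *Fix $0<\theta_1<\theta_2\le1$, and let $p=p_n\in(0,1]$ be any sequence. Let $G_i\sim\mathrm{WS}(n,\theta_ip)$ be independent. Then*

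$$\mathbb P\big(\lambda(G_1)<\lambda(G_2)\big)\to1\quad\text{if and only if}\quad\log(1/p)=o(\log n).$$

*Proof.* Write $p_i=\theta_ip$. By passing to subsequences, it is enough to prove failure when $p\le n^{-c}$, and success in the two cases $p\ge c$ and $p=n^{-o(1)}\to0$.

Let $D_w\sim\mathrm{Bin}(Kn,p_i/n)$ be the number of shortcuts of $G_i$ with target $w$, and let $\Delta_i=\max_wD_w$. Multinomial counts are negatively associated [5]. By the first and second moments, whp $\Delta_i\ge m$ if $n\mathbb P(D_w\ge m)\to\infty$, and whp $\Delta_i<m$ if this quantity tends to zero.

**Case 1: $p\le n^{-c}$.** We may assume that $np^i$ converges in $[0,\infty]$ for every $i$. If $np\to0$, both spectral radii equal $2K$ whp. Otherwise, let $j$ be the largest index with a nonzero limit. If this limit is infinite, (9) shows failure.

If the limit is a finite number $b$, then by factorial moments the number of stars in $G_i$ converges to a Poisson variable of mean $b\theta_i^j/j!$. With probability bounded away from zero, $G_1$ has a star and $G_2$ has none. On this event, Lemmas 4–6 with a large fixed $r$ give $\lambda(G_2)\le\beta<\lambda(G_1)$, outside a set of vanishing probability.

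**Case 2: $p\ge c$.** Put $J=\log n/\log\log n$. For $m$ of order $J$, $\mathbb P(D_w\ge m)$ is within constant factors of $(Kp_i)^m/m!$. Let $m_0\sim J$ be the largest integer with $n(K\sqrt{p_1p_2})^{m_0}/m_0!\ge1$.

Changing $m_0$ by $\lfloor bJ/\log J\rfloor$ changes the logarithm of this expression by at most $(b+o(1))J$. Replacing $\sqrt{p_1p_2}$ by $p_1$ or $p_2$ changes it by $\mp(\frac12\log(\theta_2/\theta_1)+o(1))J$. Taking $b>0$ small, we find that whp

$$\Delta_i\sim J,\qquad\Delta_2-\Delta_1\ge cJ/\log J. \tag{10}$$

It is now enough to show that $\lambda(G_i)=\sqrt{\Delta_i}+O(J^{3/8})$ whp. We use a decomposition in the manner of [9]. Call $w$ *heavy* if $D_w>J^{3/4}$. Call a shortcut *bad* if its source is heavy or is the source of another shortcut with a heavy target. Put $\xi=\exp(-J^{3/4})$. By Markov's inequality, whp at most $\xi n$ shortcuts have heavy targets.

Condition on counts $(D_w)$ with this property and with $\Delta_i\le2J$. The targets are then assigned to the lattice edges uniformly at random. Fix a heavy vertex $w$. First place the shortcuts with other heavy targets, and then place those with target $w$ one at a time. Call such a step a *hit* if its source is heavy or has already been used.

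Each step is a hit with conditional probability at most $4\xi$. So the probability of at least $\sqrt J$ hits is at most $2^{2J}(4\xi)^{\sqrt J}=o(1/n)$. The number of bad shortcuts into $w$ is at most twice the number of hits. Hence whp every heavy vertex receives at most $2\sqrt J$ bad shortcuts.

The shortcuts that have heavy targets and are not bad form vertex-disjoint trees of depth one. Their spectral radius lies between $(\Delta_i-2\sqrt J)^{1/2}$ and $\Delta_i^{1/2}$. The other shortcuts, directed from source to target, have out-degrees at most $K$ and in-degrees at most $J^{3/4}$. They contribute at most $2(KJ^{3/4})^{1/2}$ to the norm, and the lattice edges contribute at most $2K$. This proves the estimate. With (10), it gives $\lambda(G_2)-\lambda(G_1)\ge c\sqrt J/\log J$ whp.

**Case 3: $p\to0$ and $p=n^{-o(1)}$.** Here the maximum degrees may coincide. We show instead that $G_2$ contains a group as good as the best group of $G_1$, improved by one more shortcut. Put

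$$J=\Big\lceil\sqrt{\log n/\log(1/p)}\Big\rceil,\qquad M=\tfrac12\sqrt J,\qquad R=\big\lceil\max\{p^{-1/2},(Mp)^{-1}\}\big\rceil,$$

and let $t=\lfloor R/(2K)\rfloor-1$. Then $M,R\to\infty$, $R=n^{o(1)}$, and

$$1/M\le Rp\to0,\qquad\log n\le32M^4\log R=M^{o(t)}. \tag{11}$$

For an $R$-connected set $F$ of at most $1+\log n$ shortcuts, let $U_F$ be the set of vertices within distance $R$ of its ends. The probability that $F$ is an $R$-group of $G_i$ is

$$\pi_i(F)=\Big(\frac{p_i}n\Big)^{|F|}(1-p_i)^{K|U_F|-|F|}\Big(1-\frac{p_i|U_F|}n\Big)^{K(n-|U_F|)}=\Big(\frac{p_i}n\Big)^{|F|}e^{-O(Rp|F|)}. \tag{12}$$

*An upper bound for $G_1$.* Let $\mathcal A$ be the family of acyclic $R$-connected sets of at most $\log n$ shortcuts whose sites are more than $2R$ apart. Two sites of one $R$-group within distance $2R$ would create a cycle at scale $2R$. So by Lemma 6, whp all $R$-groups of $G_1$ belong to $\mathcal A$.

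Since $n\mathbb P(D_w\ge J)=n^{1-o(1)}$, whp $\lambda(G_1)\ge\sqrt J=2M$. By Lemma 4, whp some group has $\lambda_F\ge M$. Hence, for large $n$, there is a largest number $\tau$ satisfying

$$\sum_{F\in\mathcal A,\ \lambda_F\ge\tau}\pi_1(F)\ge\frac1M, \tag{13}$$

and $\tau\ge M$. The same sum over $\lambda_F>\tau$ is less than $1/M$. Markov's inequality and Lemma 4 give $\lambda(G_1)\le\tau+\mathcal E_R(\tau)$ whp.

*Adding one shortcut.* Let $\mathcal B$ be the family of acyclic $R$-connected sets $F'$ with $|F'|\le1+\log n$ and $\lambda_{F'}>\tau+2\mathcal E_R(\tau)$. By Lemmas 4 and 6, it is enough to show that whp some $R$-group of $G_2$ belongs to $\mathcal B$.

Take $F$ in the sum (13), and let $x\ge0$ be a unit eigenvector of $H_F$ for $\lambda_F$. By (7), some vertex $y_0$ within distance $K$ of an end has $x(y_0)^2\ge c/\log n$. Let $y_{i+1}$ be the vertex reached from $y_i$ along its own edge of span one, whether rewired or not. These vertices are distinct, because the walk moves forward on each line and cannot return to a line it has left. The eigenvalue equation gives $x(y_i)\ge\lambda_F^{-i}x(y_0)$.

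For $0\le i\le t/2$, the vertices $y_i$ lie within $R/2$ of an end, so they correspond to distinct vertices of the ring. Add to $F$ a shortcut of span one, with target one of these vertices and source farther than $2R$ from all ends of $F$. There are at least $cRn$ choices. Each gives an acyclic $R$-connected set $F'$ whose cluster contains $H_F$ with a pendant edge at $y_i$.

If $\lambda_F>2\tau$, then clearly $F'\in\mathcal B$. Otherwise, extend $x$ by the value $x(y_i)/\lambda_F$ at the pendant vertex. The Rayleigh quotient and (11) give

$$\lambda_{F'}-\lambda_F\ge\frac{x(y_i)^2}{2\lambda_F}\ge\frac{c(2\tau)^{-t-1}}{\log n}=\tau^{-(1+o(1))t}.$$

Since $\mathcal E_R(\tau)=\tau^{-(2-o(1))t}$, again $F'\in\mathcal B$.

*Occurrence in $G_2$.* Let $X$ count the $R$-groups of $G_2$ in $\mathcal B$. Each $F'$ arises from at most $|F'|$ sets $F$. Also $|F|\ge M-2K$, because the degrees of $H_F$ are at most $2K+|F|$. By (11)–(13),

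$$\mathbb EX\ge\sum_{F\in\mathcal A,\ \lambda_F\ge\tau}\frac{cRp}{|F|+1}\Big(\frac{\theta_2}{\theta_1}\Big)^{|F|}e^{-O(Rp|F|)}\pi_1(F)\ge\frac c{M^2}\Big(\frac{\theta_2}{\theta_1}\Big)^{M/2}\longrightarrow\infty .$$

Consider distinct $F,F'\in\mathcal B$. If $U_F\cap U_{F'}=\emptyset$, the exact formula in (12), applied to their union, shows that both are groups with probability $(1+o(1))\pi_2(F)\pi_2(F')$. This is uniform because $|U_F|,|U_{F'}|=n^{o(1)}$.

In general, distinct groups are disjoint, so this probability is at most $(p_2/n)^{|F|+|F'|}\le n^{o(1)}\pi_2(F)\pi_2(F')$. Only $n^{o(1)}$ of the $n$ rotations of $U_{F'}$ meet $U_F$, while $\mathcal B$ and $\pi_2$ are rotation invariant. Therefore $\operatorname{Var}X\le\mathbb EX+o((\mathbb EX)^2)$, and $X>0$ whp. ∎

## 4 Application to correlation between graphs

Let $(\Theta_i^1,\Theta_i^2)$, $i\le k$, be i.i.d. pairs in $(0,1]^2$ with continuous marginals. Their Spearman correlation is

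$$\rho=3\,\mathbb E\big[\operatorname{sgn}(\Theta_1^1-\Theta_2^1)\operatorname{sgn}(\Theta_1^2-\Theta_3^2)\big].$$

Given the parameters, let $G_i^l\sim\mathrm{WS}(n,\Theta_i^lp)$ be independent. The estimator of [7] is Spearman's coefficient [16],

$$\hat\rho=1-\frac{6\sum_id_i^2}{k(k^2-1)},$$

where $d_i$ is the difference between the ranks of $\lambda(G_i^1)$ and $\lambda(G_i^2)$ in their samples. Ties receive average ranks.

**Proposition 3.** *Let $k,n\to\infty$ at arbitrary relative rates. If $p=n^{-o(1)}$, then $\hat\rho\to\rho$ in probability. If $np^j\to\infty$ and $np^{j+1}\to0$ for a fixed $j\ge1$, then $\hat\rho$ converges in probability to*

$$\rho_j=3\,\mathbb E\big[\phi_j(\Theta_1^1,\Theta_2^1)\,\phi_j(\Theta_1^2,\Theta_3^2)\big],\qquad\phi_j(a,b)=\frac{a^{j+1}-b^{j+1}}{a^{j+1}+b^{j+1}} .$$

*Proof.* Put $S_{im}^l=\operatorname{sgn}(\lambda(G_i^l)-\lambda(G_m^l))$, so that $d_i=\frac12\sum_m(S_{im}^1-S_{im}^2)$. Then $1-\hat\rho$ is a normalized sum of bounded terms over triples of indices. Terms with disjoint indices are independent, so $\operatorname{Var}\hat\rho=O(1/k)$ uniformly in $n$. Moreover,

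$$\mathbb E\hat\rho=1-\tfrac32\,\mathbb E\big[(S_{12}^1-S_{12}^2)(S_{13}^1-S_{13}^2)\big]+O(1/k).$$

In both regimes ties have vanishing probability, so $\mathbb E[S_{12}^lS_{13}^l]\to1/3$ by exchangeability. Thus $\mathbb E\hat\rho=3\mathbb E[S_{12}^1S_{13}^2]+o(1)$. Given the parameters, these two signs are independent. Their conditional means converge to the signs of the parameter differences in the first regime, by Proposition 2, and to the values of $\phi_j$ in the second, by (9). Dominated convergence completes the proof. ∎

The choice $p=1$ proves the consistency suggested by the simulations of [7]. In the polynomial range, consistency can fail in both size and sign.

*Attenuation.* Let $\Theta^1=\Theta^2$ be uniform on $(0,1)$, and let $n^{-1}\ll p\ll n^{-1/2}$. Then $\rho=1$, whereas

$$\rho_1=3\int_0^1\big(2a\arctan(1/a)-1\big)^2da\approx0.60 .$$

*Reversal of sign.* Let $(\Theta^1,\Theta^2)=U\cdot(W^1,W^2)$, where $U$ is uniform on $[1-\epsilon,1]$ and $\epsilon<1/2$. Independently of $U$, the vector $(W^1,W^2)$ equals $(\frac12,\frac12)$ with probability $0.9$, and equals each of $(\frac14,1)$ and $(1,\frac14)$ with probability $0.05$. The two population ranks agree in the first case and differ by $0.95$ otherwise. Hence $\rho=1-6(0.1)(0.95)^2>0.45$.

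The function $\bar\phi(a)=\mathbb E\phi_j(a,W^1)$ satisfies $\bar\phi(\frac12)=0$ and $\bar\phi(\frac14)=-\bar\phi(1)<0$. So $\rho_j\to-0.3\,\bar\phi(1)^2<0$ as $\epsilon\to0$. For every $j$, positively correlated parameters can therefore produce an estimate with a negative limit.

## 5 Final remarks

In the usual sequential construction, a target is redrawn if it would create a loop or a repeated edge. Couple the two versions through the first draw of each target. A rewired edge at $u$ needs a redraw with conditional probability at most $(1+\deg u)/n$, so the expected number of affected edges is $O(p)$. If $p\to0$, the two graphs coincide whp. Otherwise their spectral radii differ by an amount bounded in probability, which is negligible against the gap in Case 2. All three propositions thus hold for that version too.

The failure in the polynomial range does not come from a lack of information in the graph. The number of surviving lattice triangles has mean $n\binom K2(1-p)^3$, as in the clustering computation of [3], and variance $O(np)$. Triangles containing a shortcut have expected number $O(p)$. So whenever $np\to\infty$, the graph $G_2$ of Proposition 2 has fewer triangles than $G_1$ whp.

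Our results are asymptotic and concern fixed $K\ge2$ with one endpoint of each edge rewired. We have not treated growing degree or variants that move both endpoints, and we give no error bounds for a given $n$.

## References

[1] Y. Alimohammadi, S. Işık and A. Saberi. Local limits of small world networks. Preprint, 2025.

[2] J. Alt, R. Ducatez and A. Knowles. Poisson statistics and localization at the spectral edge of sparse Erdős–Rényi graphs. arXiv:2106.12519.

[3] A. Barrat and M. Weigt. On the properties of small-world network models. *Eur. Phys. J. B*, 13:547–560, 2000.

[4] S. Chakraborty and K. Luh. An $n^{3/5}$ localization-delocalization transition at the upper spectral edge of band random graphs. arXiv:2612.22704.

[5] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 11:286–295, 1983.

[6] M. Klaus and B. Simon. Binding of Schrödinger particles through conspiracy of potential wells. *Ann. Inst. H. Poincaré A*, 30:83–87, 1979.

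[7] A. Fujita, D. Y. Takahashi, J. B. Balardin and J. R. Sato. Correlation between graphs with an application to brain networks analysis. arXiv:1512.06830.

[8] E. Hiesmayr and T. McKenzie. The spectral edge of constant degree Erdős–Rényi graphs. arXiv:2309.11007.

[9] M. Krivelevich and B. Sudakov. The largest eigenvalue of sparse random graphs. *Combin. Probab. Comput.*, 12:61–72, 2003.

[10] X. Liu, G. Strang and S. Ott. Localized eigenvectors from widely spaced matrix modifications. *SIAM J. Discrete Math.*, 16:479–498, 2003.

[11] R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

[12] G. Meunier and S. O'Rourke. Limiting spectral distribution for the adjacency matrix of the Watts–Strogatz random graph. arXiv:2607.28817.

[13] R. Monasson. Diffusion, localization and dispersion relations on "small-world" lattices. *Eur. Phys. J. B*, 12:555–567, 1999.

[14] P. Nakkirt. The eigenvalue distribution of the Watts–Strogatz random graph. Preprint, 2020.

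[15] R. L. Plackett. The analysis of permutations. *Appl. Statist.*, 24:193–202, 1975.

[16] C. Spearman. The proof and measurement of association between two things. *Amer. J. Psychol.*, 15:72–101, 1904.

[17] D. J. Watts and S. H. Strogatz. Collective dynamics of 'small-world' networks. *Nature*, 393:440–442, 1998.
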